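# Counting the Actuators of a Stochastic Parabolic Equation under a Bracket Condition

Claude

*Autonomous unpublished manuscript*

**AMS Classification.** 60H15, 93B05, 93D15, 35S05

**Abstract.** We study a linear parabolic equation with multiplicative noise and smooth, jointly elliptic coefficients on a bounded open subset of $\mathbb R^N$. The control enters the drift through finitely many actuators of arbitrary shape. Without noise, one actuator gives approximate controllability and every decay rate as soon as the spectrum is simple. We assume that the symbols of the diffusion and of the noise satisfy a Poisson bracket condition at one point. A generic noise does so, however weak, even with a single Brownian motion. For $N\ge2$, mean-square decay at a large rate $\gamma$ then requires at least a constant times $\gamma^{(N-1)/2}$ actuators if the noise operators have order one, and this number divided by $\log\gamma$ otherwise. In particular, no finite family of actuators gives approximate controllability in any time. Conversely, for analytic coefficients and a piecewise analytic boundary, $O(\gamma^{(N-1)/2})$ actuators suffice, and on an interval finitely many give approximate controllability.

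## 1 Preliminaries

The subject of this paper is the controlled equation

$$
\begin{cases}
dX_t=\Big(\operatorname{div}(a\nabla X_t)+\sum_{j=1}^m u^j_t\,b_j\Big)dt+\sum_{k=1}^d\big(c_k\cdot\nabla X_t+r_kX_t\big)dW^k_t,\\
X_t=0\ \text{on }\partial\mathcal O,\qquad X_0=\eta\in L^2(\mathcal O),
\end{cases}\tag{1}
$$

on a bounded open set $\mathcal O\subset\mathbb R^N$. The controls $u^j$ are real adapted processes, and the *actuators* $b_j\in L^2(\mathcal O)$ may be chosen freely. We ask whether some finite family of actuators makes (1) approximately controllable. We also ask for the least number $m(\gamma)$ of actuators with which every solution can be made to decay in mean square at rate $\gamma$.

For deterministic equations both questions are settled by the Hautus test, in the forms given by Fattorini [6] and Triggiani [19]. Only the multiplicities of the eigenvalues matter; see also Badra and Takahashi [2]. If the spectrum is simple, one actuator does everything, in every dimension.

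For the finite-dimensional system $dX=(AX+Bu)dt+CX\,dW$, Buckdahn, Quincampoix and Tessitore [4] characterized approximate controllability by an invariance condition. Goreac [7] treated Hilbert spaces and unbounded $C$, and obtained necessary conditions of Hautus type. The first example of [7] is (1) with one actuator and gradient noise. It is shown there that no Fourier coefficient of the actuator may vanish. Whether any actuator actually works is left undecided.

Most other work on stochastic heat equations uses infinite-dimensional controls supported in a subregion [3, 17]. Recent results with a drift control alone include positive ones for analytic noise on the torus [10, 15], and a counterexample to null controllability for a specially constructed smooth noise [12]. Finite-dimensional stabilizing feedbacks are built in [1, 9]. In [9] the number of inputs is the number of eigenvalues below the decay rate, which is of order $\gamma^{N/2}$. These constructions do not tell whether the number of inputs has to grow at all.

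We prove that it does. The coefficients are always smooth and jointly elliptic.

* Suppose that $N\geq2$ and that the generic bracket condition (A3) holds. Then $m(\gamma)\ge\kappa\gamma^{(N-1)/2}$ for large $\gamma$ if all noise operators have order one. Otherwise we lose a factor $\log\gamma$ (Theorem 2).
* Under the same assumptions, (1) is not approximately controllable, whatever the actuators, their number and the time horizon (Theorem 3).
* For analytic coefficients and a piecewise analytic boundary, $m(\gamma)\le K\gamma^{(N-1)/2}$. On an interval, $2d+2$ explicit actuators then give approximate controllability (Theorem 1).

Thus, for analytic data and first-order noise satisfying (A3),

$$m(\gamma)\asymp\gamma^{(N-1)/2}.$$

This is an area law: it counts the cells of side $\gamma^{-1/2}$ on a hypersurface, whereas $\gamma^{N/2}$ counts those in the volume.

The lower bound rests on the following idea. We slice the state space according to the logarithm of the optimal cost of stabilization. With $m$ actuators, each slice carries only $O(m)$ low-frequency states, so the state space can be cut along interfaces of size about $m$. The bracket condition yields an isoperimetric inequality which forbids cuts that are too small.

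Section 2 fixes the notation. Section 3 proves an observability estimate for the dual backward equation and deduces the upper bound. Section 4 contains the lower bound, its consequence for approximate controllability, and two examples.

## 2 Introduction

Let $\mathcal O\subset\mathbb R^N$ be nonempty, bounded and open. We put $H=L^2(\mathcal O)$ and $V=H^1_0(\mathcal O)$, and write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and products. The process $W$ is a $d$-dimensional Brownian motion and $(\mathcal F_t)$ is its completed natural filtration. Controls are progressively measurable and square integrable on $\Omega\times(0,T)$ for every $T$.

The symmetric matrix $a$, the vector fields $c_k$ and the functions $r_k$ are real, deterministic, independent of time, and smooth on $\mathbb R^N$. They are bounded together with all their derivatives. The following joint ellipticity is assumed throughout.

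**(A1)** *There is $\nu>0$ such that $2a(x)\xi\cdot\xi-\sum_k(c_k(x)\cdot\xi)^2\ge\nu|\xi|^2$ for all $x,\xi\in\mathbb R^N$.*

Completing the square gives $\nu_1>0$ such that

$$
2ap\cdot\bar p-2\operatorname{Re}\sum_kz^k\,c_k\cdot\bar p+|z|^2\ge\nu_1(|p|^2+|z|^2),\qquad p\in\mathbb C^N,\ z\in\mathbb C^d.\tag{2}
$$

Let $A=\operatorname{div}(a\nabla\cdot)$ be the self-adjoint operator with form domain $V$. Put $C_k=c_k\cdot\nabla+r_k$ and $Bu=\sum_ju^jb_j$. We say that $C_k$ has *order zero* if $c_k=0$ on $\mathcal O$, and *order one* otherwise. Equation (1) has a unique variational solution [14].

The equation is *approximately controllable* at time $T$ if, for every $\eta$, the attainable states $X_T$ are dense in $L^2(\Omega,\mathcal F_T;H)$. It is *approximately null controllable* if, for every $\eta$, their closure contains $0$.

**Definition 1.** The actuators $b_1,\dots,b_m$ *stabilize* (1) *at rate* $\gamma$ if for every $\eta\in H$ there is a control with

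$$
\mathbb E\int_0^\infty e^{2\gamma t}\big(|X_t|^2+|u_t|^2\big)dt<\infty .\tag{3}
$$

The least $m\ge1$ for which such actuators exist is denoted by $m(\gamma)$.

No feedback structure and no bound on the cost is imposed. The pair $(\bar X_t,\bar u_t)=e^{\gamma t}(X_t,u_t)$ solves (1) with $A_\gamma=A+\gamma I$ in place of $A$. So $m(\gamma)$ is also the number of actuators needed to stabilize the equation with reaction term $\gamma X$.

The letters $K$ and $\kappa$ stand for positive constants which may vary between occurrences. Unless otherwise stated, they depend only on $\mathcal O$ and the coefficients.

## 3 The dual equation

For $\gamma\ge0$ and a square integrable adapted $H$-valued process $f$, consider

$$
dY_t=-\Big(A_\gamma Y_t+\sum_kC_k^*Z^k_t+f_t\Big)dt+\sum_kZ_t^k\,dW^k_t,\qquad 0\le t\le T,\tag{4}
$$

where $C_k^*:H\to V'$. For each $Y_T\in L^2(\Omega,\mathcal F_T;H)$ there is a unique adapted solution with $Y$ continuous in $H$ and $(Y,Z)$ square integrable in $V\times H^d$. Itô's formula applies to $|Y|^2$ and to $\langle\bar X,Y\rangle$; see [5, 14].

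In this section $\|\cdot\|$ is the $L^2$ norm in all variables, including $\omega$ and $t\in(0,T)$. If $Y_T=0$ and $\gamma\ge1$, Itô's formula and (2) give

$$
|Y_0|+\|\nabla Y\|+\|Z\|\le K\big(\sqrt\gamma\,\|Y\|+\|f\|\big),\tag{5}
$$

with $K$ independent of $T$. In this section only, we suppose:

**(A2)** *The coefficients $a,c_k,r_k$ are real analytic near $\overline{\mathcal O}$. The boundary $\partial\mathcal O$ is covered by finitely many images of $[-1,1]^{N-1}$ under maps which are real analytic near this cube.*

Intervals, polyhedra and domains with analytic boundary satisfy the second requirement.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) We have $m(\gamma)\le K\gamma^{(N-1)/2}$ for all $\gamma\ge1$.*

*(ii) Let $\mathcal O$ be an interval, $\varphi_1=1$ and $\varphi_2(x)=\int_0^xa(s)^{-1}ds$. With the $2d+2$ actuators $\varphi_i$, $C_k\varphi_i$, equation (1) is approximately controllable at every time $T>0$.*

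Both parts follow from one estimate.

**Proposition 1.** *Assume (A1) and (A2). For each $\gamma\ge1$ there are orthonormal actuators $b_1,\dots,b_m$, with $m\le K\gamma^{(N-1)/2}$, such that for all $T$ and $f$ the solution of (4) with $Y_T=0$ satisfies*

$$
\|Y\|\le e^{K\sqrt\gamma}\big(\|f\|+\|B^*Y\|+\|B^*Z\|\big).\tag{6}
$$

*On an interval one may take an orthonormal basis of the span of the functions in Theorem 1(ii).*

**Remark 1.** The weight used below combines a complex translation with a Gaussian multiplier. Lü and Wang [15] apply complex translations to backward equations on the torus, and related Fourier weights appear in [10]. The Gaussian multiplier comes from Tataru [18]. Step 2 is a classical logarithmic integral argument; see [13].

*Proof (of Proposition 1).* We complexify all spaces and extend functions on $\mathcal O$ by zero. For $0<\rho\le1$ and an integer $n\ge1$, let $w$ denote both the function

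$$w(\xi)=\exp\Big(\rho\xi_1-\frac{\rho^2|\xi|^2}{4n}\Big)\le e^n$$

and the corresponding self-adjoint Fourier multiplier on $L^2(\mathbb R^N)$.

For $\varphi\in H^1(\mathcal O)$, let $\mathcal H\varphi$ be the element of $\varphi+V$ such that $\langle a\nabla\mathcal H\varphi,\nabla v\rangle=0$ for all $v\in V$. Define

$$R:H^{-1}(\mathbb R^N)\to H^1(\mathcal O),\qquad R\phi=\mathcal H\big((w\phi)|_{\mathcal O}\big).$$

We use two lemmas, which are proved after the proposition.

**Lemma 1.** *Let $g$ be a component of one of the coefficients. There are $K$ and $\rho_0>0$ such that, for $\rho\le\rho_0$, $n\geq 1$ and $v\in H$,*

$$|w(gv)-g\,wv|\le K\rho\,(|wv|+|v|).$$

**Lemma 2.** *For each $\rho$ there is $K_0\ge1$ such that, for all $n$, we can write $R=R_0+R_1$ with*

$$\|R_0\|\le1,\qquad\|R_1\|\le e^{K_0n},\qquad\operatorname{rank}R_1\le K_0n^{N-1},\qquad\operatorname{Ran}R_1\subset\operatorname{Ran}R .$$

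Take orthonormal actuators spanning the real and imaginary parts of the ranges of $R_1$ and of the $C_kR_1$. A larger span would do equally well. On an interval, $\operatorname{Ran}R\subset\operatorname{span}\{\varphi_1,\varphi_2\}$, which accounts for the last assertion of the proposition. Suppose that

$$
\|Y\|=1,\qquad\|f\|+\|B^*Y\|+\|B^*Z\|\le e^{-K_0n}.\tag{7}
$$

It suffices to fix $\rho$, and then some $n\le K\sqrt\gamma$, for which (7) is impossible. By (5), we have $\|\nabla Y\|+\|Z\|\le K\sqrt\gamma$.

**Step 1.** *A weighted energy estimate.*

Put $y=wY-R^*Y$ and $z^k=wZ^k-R^*Z^k$, where adjoints refer to the $L^2$ pairing. For $\phi\in L^2(\mathbb R^N)$, the function $w\phi-R\phi$ on $\mathcal O$ belongs to $V$, so we may test (4) against it. Since $\langle a\nabla Y,\nabla R\phi\rangle=0$, we find that $y$ is an $L^2(\mathbb R^N)$-valued Itô process with martingale part $\sum_k z^kdW^k$. Its drift, paired with $y$, equals

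$$
\langle w(a\nabla Y),\nabla y\rangle-\gamma|y|^2-\sum_k\langle w(c_kZ^k),\nabla y\rangle-\sum_k\langle w(r_kZ^k),y\rangle+\langle \tilde f,y\rangle,
$$

where $\tilde f=\sum_k(C_kR)^*Z^k-wf+R^*f$. Lemma 2, the choice of the actuators and (7) give

$$\|R^*Y\|+\|\nabla R^*Y\|\le K,\qquad\|R^*Z\|+\|\tilde f\|\le K\sqrt\gamma .$$

By Lemma 1, we may replace $w(a\nabla Y)$, $w(c_kZ^k)$ and $w(r_kZ^k)$ by $a\nabla y$, $c_kz^k$ and $r_kz^k$. The errors have norm at most $K(\rho\|\nabla y\|+\rho\|z\|+\sqrt\gamma)$. As $y_T=0$, Itô's formula and (2) yield

$$
\nu_1\big(\|\nabla y\|^2+\|z\|^2\big)\le2\gamma\|y\|^2+K\|z\|\,\|y\|+K\big(\rho\|\nabla y\|+\rho\|z\|+\sqrt\gamma\big)\big(\|\nabla y\|+\|y\|\big).
$$

Here $K$ depends on neither $\rho$ nor $n$. We fix $\rho$ small and obtain $\|\nabla y\|^2\le K\gamma(\|y\|^2+1)$. The same inequality then holds for $wY$.

Let $\Lambda=K_1\sqrt\gamma$, with $K_1\geq1$ large. The frequencies $|\xi|>\Lambda$ contribute at most $\frac12$ to $\|Y\|^2$, and at most $\frac12(\|wY\|^2+1)$ to $\|wY\|^2$. Since $w\le e^\Lambda$ for $|\xi|\le\Lambda$, we conclude that

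$$\|wY\|\le e^{K\Lambda},\qquad\text{with $K$ independent of } n.\tag{8}$$

**Step 2.** *For large $n/\Lambda$, estimate (8) contradicts the bounded support of $Y$.*

Let $n\ge\Lambda$. With the unitary Fourier transform and $\xi=(s,\xi')$, put

$$
\psi(s)=\log\ \mathbb E\int_0^T\!\!\int_{\mathbb R^{N-1}}e^{-\rho^2|\xi'|^2/(2n)}\,|\widehat Y_t(s,\xi')|^2\,d\xi'dt,\qquad s\in\mathbb C .
$$

Because $\mathcal O$ is bounded, $\psi$ is subharmonic and $\psi(s)\le K(1+|\operatorname{Im}s|)$. Let $\theta(s)=\rho s\,\mathbf 1_{[0,n]}(s)$. Step 1 gives

$$
\int_{-\Lambda}^\Lambda e^{\psi}ds\ge\tfrac12e^{-\Lambda},\qquad\int_{\mathbb R}e^{\psi+\theta}ds\le1+\|wY\|^2\le e^{K\Lambda}.\tag{9}
$$

For real $|s_0|\le\Lambda$, let $\mu$ be the harmonic measure of the upper half-plane at $s_0+i\Lambda$. Its density is at most $1$, and it is at least $\Lambda/(5\pi s^2)$ for $s\ge\Lambda$. The Poisson and Jensen inequalities give

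$$
\psi(s_0+i\Lambda)\le K\Lambda+\log\int e^{\psi+\theta}d\mu-\int\theta\,d\mu\le K\Lambda-\kappa\Lambda\log(n/\Lambda).
$$

Now apply the Poisson inequality in the half-plane $\operatorname{Im}s<\Lambda$. On its boundary $\psi\le K\Lambda$. Seen from any point of $[-\Lambda,\Lambda]$, the segment $[-\Lambda,\Lambda]+i\Lambda$ has harmonic measure at least $1/4$. Hence $\psi\le K\Lambda-\kappa\Lambda\log(n/\Lambda)$ on $[-\Lambda,\Lambda]$, with new constants. This contradicts (9) when $n=\lceil K_2\Lambda\rceil$ and $K_2$ is large. ∎

*Proof (of Lemma 1).* The operator $w$ is convolution with a kernel $\Gamma$ of modulus

$$|\Gamma(x)|=e^n\Big(\frac n{\pi\rho^2}\Big)^{N/2}e^{-n|x|^2/\rho^2}.$$

Therefore $\int|x|^n|\Gamma(x)|dx\le(K\rho)^n$.

Up to a factor of modulus one, convolution with $x^\alpha\Gamma$ is the multiplier $\partial^\alpha w$. Let $1\le|\alpha|\le n$ and $t=\rho|\xi|/n$. Cauchy's estimate on a polydisc of radius $|\alpha|/\rho$ gives

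$$|\partial^\alpha w(\xi)|\le\rho^{|\alpha|}\,w(\xi)\,e^{K|\alpha|(1+t)}.$$

Since $w(\xi)\le e^{n(t-t^2/4)}$, the product of the last two factors is at most $1$ once $t$ exceeds a constant depending only on $N$. Thus

$$|\partial^\alpha w|\le(K\rho)^{|\alpha|}(w+1).\tag{10}$$

On some $\delta$-neighbourhood $\mathcal O'$ of $\mathcal O$ we have $|\partial^\alpha g|\le K^{|\alpha|+1}\alpha!$. For $x'\in\mathcal O$ and $x\in\mathbb R^N$,

$$
\Big|g(x')-g(x)-\mathbf 1_{\mathcal O'}(x)\sum_{0<|\alpha|<n}\frac{\partial^\alpha g(x)}{\alpha!}(x'-x)^\alpha\Big|\le K^n|x-x'|^n .
$$

For $|x-x'|<\delta$ this is Taylor's formula. For $|x-x'|\geq\delta$ it follows by bounding each term separately. Multiply the expansion by $\Gamma(x-x')v(x')$ and integrate in $x'$. By (10) and Young's inequality,

$$|w(gv)-g\,wv|\le K\sum_{\alpha\ne0}(K\rho)^{|\alpha|}(|wv|+|v|)+(K\rho)^n|v| .$$

For small $\rho$ this is the assertion. ∎

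*Proof (of Lemma 2).* Here the constants depend on $\rho$. Let $|\phi|_{H^{-1}}\le1$. By the Cauchy–Schwarz inequality in Fourier variables, $\varphi=w\phi$ is entire and $|\varphi|+|\nabla\varphi|\le e^{Kn}$ pointwise on $\{|\operatorname{Im}x|\le1\}$. In particular $\|R\|\le e^{Kn}$.

By (A2) and compactness, there are finitely many holomorphic maps $\sigma_i$ from the unit ball of $\mathbb C^{N-1}$ into $\{|\operatorname{Im}x|\le1\}$ such that the images of the real ball of radius $1/2$ cover $\partial\mathcal O$. For an integer $M$, let $\mathcal N$ be the closed space of those $\phi$ for which every $\varphi\circ\sigma_i$ vanishes to order $Mn$ at $0$. Its codimension is at most $K(Mn)^{N-1}$. For $\phi$ in the unit ball of $\mathcal N$, the Schwarz lemma gives $|\varphi|\le\delta e^{Kn}$ on $\partial\mathcal O$, where $\delta=2^{-Mn}$.

Put $\beta=(1-\operatorname{dist}(\cdot,\partial\mathcal O)/\delta)_+$. The function $(1-\beta)\varphi$ is Lipschitz and vanishes on $\partial\mathcal O$, so it lies in $V$. Hence $R\phi=\mathcal H(\beta\varphi)$. The function $\beta\varphi$ and its gradient are bounded by $e^{Kn}$, and are supported in a set of measure at most $K\delta$. So

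$$|R\phi|_{H^1}\le e^{Kn}2^{-Mn/2},$$

with $K$ independent of $M$. Fix $M$ so that the right side is at most $1$. Take for $R_0$ and $R_1$ the compositions of $R$ with the orthogonal projections onto $\mathcal N$ and $\mathcal N^\perp$. ∎

*Proof (of Theorem 1).* In Steps 1 and 2 the constants may depend on $\gamma\geq1$ and $B$, but not on $T$.

**Step 1.** *Removal of $B^*Z$.*

Let $Y_T=0$ and $\mathcal M=\|Y\|+\|f\|$. For an actuator $b$ put $b^\varepsilon=e^{\varepsilon A}b$. By the spectral theorem, as $\varepsilon\to0$,

$$|b-b^\varepsilon|\to0,\qquad|b-b^\varepsilon|_{V'}\le K\sqrt\varepsilon,\qquad\sqrt\varepsilon\,|b^\varepsilon|_V\to0.$$

Itô's formula for $\langle Y,b^\varepsilon\rangle^2$ and (5) give

$$
\|\langle Z,b^\varepsilon\rangle\|^2\le K|b^\varepsilon|_V\,\mathcal M\,\|\langle Y,b^\varepsilon\rangle\|\le K|b^\varepsilon|_V\,\mathcal M\big(\|\langle Y,b\rangle\|+\sqrt\varepsilon\,\mathcal M\big).
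$$

It follows that for every $\delta>0$,

$$\|B^*Z\|\le\delta\mathcal M+K_\delta\|B^*Y\|.\tag{11}$$

For the actuators of Proposition 1, the estimates (5), (6) and (11) imply

$$|Y_0|\le K\big(\|f\|+\|B^*Y\|\big).\tag{12}$$

**Step 2.** *Proof of (i).*

For $Y_T=0$, Itô's formula gives

$$\mathbb E\int_0^T\langle\bar X,f\rangle dt=\langle\eta,Y_0\rangle+\mathbb E\int_0^T\bar u\cdot B^*Y\,dt .$$

Let $(\bar X,\bar u)$ minimize $\mathcal J_T=\|\bar X\|^2+\|\bar u\|^2$ for the given $\eta$, and take $f=\bar X$. The identity, applied to variations of the control, shows that $\bar u=-B^*Y$. Applied to the minimizer, it gives $\mathcal J_T=\langle\eta,Y_0\rangle$. By (12), $\mathcal J_T\le K|\eta|^2$ for all $T$. Extend the minimizers by zero and take a weak limit along a sequence $T\to\infty$. The limit solves the equation and satisfies (3).

**Step 3.** *Proof of (ii).*

Suppose that $Y_T$ is orthogonal to all states attainable from $0$, and let $Y$ solve (4) with $\gamma=0$ and $f=0$. Itô's formula gives $B^*Y=0$.

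Let $t_0<t_1<T$, and let $\beta$ be smooth with $\beta=1$ on $[0,t_1]$ and $\beta(T)=0$. The process $\beta e^{-\gamma t}Y$ solves (4) with parameter $\gamma$, source $-\beta'e^{-\gamma t}Y$ and terminal value zero. By (11), the last two terms of (6) vanish for this process. Therefore

$$e^{-\gamma t_0}\|Y\mathbf 1_{[0,t_0]}\|\le e^{K\sqrt\gamma-\gamma t_1}\|\beta'Y\| ,$$

with $K$ independent of $\gamma$. Letting $\gamma\to\infty$ shows that $Y=0$ on $[0,T)$. By continuity $Y_T=0$. ∎

## 4 A necessary condition for approximate controllability

We now drop (A2), so the boundary is arbitrary and the coefficients are merely smooth. On $\mathcal O\times\mathbb R^N$ define the symbols

$$
q_0=a(x)\xi\cdot\xi,\qquad q_k=\begin{cases}c_k(x)\cdot\xi&\text{if $C_k$ has order one},\\ r_k(x)&\text{if $C_k$ has order zero},\end{cases}
$$

and write $\{p,q\}=\partial_\xi p\cdot\partial_xq-\partial_xp\cdot\partial_\xi q$.

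**(A3)** *Among $q_0,\dots,q_d$ and their iterated Poisson brackets there are $2N$ functions whose differentials are linearly independent at some point of $\mathcal O\times\mathbb R^N$.*

This is Hörmander's condition [11], at a single point, for the Hamiltonian vector fields of the $q_k$. It is unchanged when the noises are multiplied by nonzero constants, and it is generic (Proposition 3). Put $\ell(\gamma)=1$ if all $C_k$ have order one, and $\ell(\gamma)=\log\gamma$ otherwise.

**Theorem 2.** *Assume (A1), (A3) and $N\ge2$. There are $\kappa>0$ and $\gamma_0$ such that*

$$m(\gamma)\ge\kappa\,\frac{\gamma^{(N-1)/2}}{\ell(\gamma)}\qquad\text{for all }\gamma\ge\gamma_0 .$$

**Theorem 3.** *Assume (A1), (A3) and $N\ge2$. For every $m$, all $b_1,\dots,b_m\in H$ and every $T>0$, equation (1) is not approximately null controllable at time $T$. In particular, it is not approximately controllable.*

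**Remark 2.** Assumption (A3) cannot simply be omitted. If $d=1$ and $C_1=\sigma I$, multiplication by $e^{\sigma W_t-\sigma^2t/2}$ turns deterministic controlled trajectories into solutions of (1). Then $m(\gamma)=1$ whenever $A$ has simple spectrum.

We first deduce Theorem 3 from Theorem 2.

*Proof (of Theorem 3).* It is enough to show that approximate null controllability at time $T$ implies stabilization at every rate $\gamma$ with the same actuators.

Let $e_i$ be orthonormal eigenfunctions of $-A$, with increasing eigenvalues $\lambda_i$. Given $\varepsilon>0$, choose $n$ with $\lambda_{n+1}\ge1/\varepsilon$. Choose controls $u^{(i)}$ steering $e_i$ to states $X_T^{(i)}$ with $\sum_{i\le n}\mathbb E|X^{(i)}_T|^2\le\varepsilon$.

Start at time $s$ from a square integrable state and apply the zero control. By the energy estimate, there is a deterministic $s'\in[s,s+1]$ with $\mathbb E|X_{s'}|_V^2\le K\mathbb E|X_s|^2$. On $[s',s'+T]$ apply the control $\sum_{i\le n}\langle X_{s'},e_i\rangle u^{(i)}$, where each $u^{(i)}$ is evaluated on the Brownian increments after $s'$. These increments are independent of $X_{s'}$. The remaining modes of $X_{s'}$ have mean square at most $K\varepsilon\,\mathbb E|X_s|^2$. By linearity,

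$$\mathbb E|X_{s'+T}|^2\le K_T\,\varepsilon\,\mathbb E|X_s|^2,\qquad\mathbb E\int_s^{s'+T}(|X|^2+|u|^2)dt\le K_{T,\varepsilon}\,\mathbb E|X_s|^2 .$$

Choose $\varepsilon$ with $K_T\varepsilon\le\frac12e^{-2\gamma(T+1)}$ and repeat the procedure. The resulting control satisfies (3). ∎

We turn to Theorem 2. From now on all spaces are complexified, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. For large $\gamma$ put $\ell=\ell(\gamma)$ and

$$h=\sqrt{15/\gamma},\qquad G=(I-h^2A)^{-1},\qquad\Pi=\mathbf 1_{[0,3]}(-h^2A).$$

Comparison with a cube gives $\lambda_i\ge\kappa i^{2/N}$. Hence

$$\operatorname{tr}\Pi+\operatorname{tr}G^N+\|G^N\|_2^2\le Kh^{-N}.\tag{13}$$

Let $M_k=-ih(c_k\cdot\nabla+\frac12\operatorname{div}c_k)$ if $C_k$ has order one, and $M_k=r_k$ otherwise. The operators $S_k=GM_kG$ are self-adjoint and bounded uniformly in $h$.

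Given $m$, we call an operator *small* if it is the sum of an operator of trace norm at most $K\ell m$ and an operator of norm at most $Kh$.

**Proposition 2.** *Assume (A1), and suppose that $m$ actuators stabilize (1) at a large rate $\gamma$. For every $J\ge1$ there are mutually orthogonal projections $E_1,\dots,E_J$ on $H$, with sum $I$, such that*

$$
\operatorname{tr}(\Pi E_j)\le\frac{\operatorname{tr}\Pi}J+4m,\qquad\|\Pi[E_j,G]\|_1\le Km,\qquad\Pi[E_j,S_k]\Pi\ \text{ is small}.\tag{14}
$$

*The constants do not depend on $J$, $\gamma$, $m$ or the actuators.*

*Proof.* **Step 1.** *A Riccati inequality.*

The solutions $(\eta,\bar X,\bar u)$ with finite cost (3) form a Hilbert space which projects onto $H$. By the open mapping theorem, the minimal cost is

$$|\eta|_P^2:=\langle P\eta,\eta\rangle$$

for a bounded self-adjoint $P\ge0$. Since solutions are mean-square continuous, $P$ is injective. We claim that

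$$
2\operatorname{Re}\langle A_\gamma y,Py\rangle+\sum_k|C_ky|_P^2\le|B^*Py|^2,\qquad y\in D(A).\tag{15}
$$

This is the usual dynamic programming inequality. We give the proof because the $C_k$ are unbounded.

It suffices to treat real $y$. Let $(\bar X,\bar u)$ be optimal from $y$, and put $\mu_0(t)=\mathbb E\bar X_t$ and $\mu_k(t)=\mathbb E[\bar X_tW^k_t]$. Conditioning on $\mathcal F_t$ and then using Bessel's inequality, we get

$$
|y|_P^2-\mathbb E\int_0^t|\bar u|^2ds\ \ge\ \mathbb E|\bar X_t|_P^2\ \ge\ |\mu_0(t)|_P^2+\frac1t\sum_{k\geq1}|\mu_k(t)|_P^2 .\tag{16}
$$

The moments solve

$$\mu_0'=A_\gamma\mu_0+B\,\mathbb E\bar u,\qquad\mu_k'=A_\gamma\mu_k+C_k\mu_0+B\,\mathbb E[\bar uW^k],$$

with $\mu_0(0)=y$ and $\mu_k(0)=0$. Parabolic regularity shows that $\mu_0$ is continuous in $V$. Also $\int_0^t\mathbb E|\bar uW^k|ds=o(t)$. Hence $\mu_k(t)=tC_ky+o(t)$ in $H$. Furthermore,

$$
\begin{aligned}
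|\mu_0(t)|_P^2-|y|_P^2&\ge2\langle e^{tA_\gamma}y-y,Py\rangle+2\int_0^t\mathbb E\bar u_s\cdot B^*e^{(t-s)A_\gamma}Py\,ds\\
&\ge2t\langle A_\gamma y,Py\rangle-t|B^*Py|^2-\mathbb E\int_0^t|\bar u|^2ds+o(t).
\end{aligned}
$$

Insert this in (16), divide by $t$ and let $t\to0$. This proves (15).

Put $\widetilde A=A-BB^*P$ and $v=(I-h^2\widetilde A)y$. Since $\gamma h^2=15$, inequality (15) gives

$$32|y|_P^2+h^2\sum_k|C_ky|_P^2\le2|v|_P|y|_P.$$

So $I-h^2\widetilde A$ is injective. It is a finite rank perturbation of an isomorphism $D(A)\to H$, and therefore has an inverse $\widetilde G$. Write $\|\cdot\|_P$ for the operator norm relative to $|\cdot|_P$. We have obtained

$$
\operatorname{rank}(G-\widetilde G)\le m,\qquad\|\widetilde G\|_P\le\tfrac1{16},\qquad\|hC_k\widetilde G\|_P\le1.\tag{17}
$$

No information on the size of $P$ will be used.

**Step 2.** *Each slice carries $O(m)$ low frequencies.*

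For $s\in\mathbb Z$ let $F_s=\mathbf 1_{(0,e^{2s}]}(P)$ and $D_s=F_s-F_{s-1}$. Then $\sum_sD_s=I$. We have $|F_sy|_P\le e^s|y|$ and $e^t|(I-F_t)y|\le|y|_P$. So any operator $R$ satisfies

$$\|(I-F_t)RF_s\|\le e^{s-t}\|R\|_P.\tag{18}$$

For every integer $p\ge0$ it follows that $\|D_s\widetilde G^pD_s\|\le e\,16^{-p}$. On the other hand, $G^p-\widetilde G^p$ has rank at most $pm$, and $\Pi\le(4G)^p$. Thus the $(pm+1)$-th largest eigenvalue of $D_s\Pi D_s$ is at most $e\,4^{-p}$. Summing the square roots of the eigenvalues gives

$$\|\Pi D_s\|_1=\|D_s\Pi\|_1\le2\sqrt e\,m\le4m.\tag{19}$$

**Step 3.** *The interfaces are small.*

Suppose that $\|R\|\le K$, $\operatorname{rank}(R-\widetilde R)\le2m$ and $\|\widetilde R\|_P\le e^l$ for an integer $l\ge0$. We claim that

$$
\|(I-F_s)RF_s\Pi\|_1+\|\Pi(I-F_s)RF_s\|_1\le K(1+l)m.\tag{20}
$$

Indeed,

$$
(I-F_s)RF_s\Pi=\sum_{s-l<t\le s}(I-F_s)RD_t\Pi+(I-F_s)(R-\widetilde R)F_{s-l}\Pi+\sum_{t\le s-l}(I-F_s)\widetilde RD_t\Pi .
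$$

The first sum has trace norm at most $Klm$, by (19). The middle term has rank at most $2m$, and norm at most $\|R\|+1$ by (18). The last sum has trace norm at most $4m\sum_{t\le s-l}e^{l+t-s}\le8m$. The second term of (20) is treated in the same way, by splitting $I-F_s$ at the level $s+l$.

By (17), the claim applies in the following cases:

* $R=G$, $\widetilde R=\widetilde G$ and $l=0$;
* $R=hGC_kG$, $\widetilde R=h\widetilde GC_k\widetilde G$ and $l=0$, if $C_k$ has order one; here $\|S_k+iR\|\le Kh$;
* $R=S_k$, $\widetilde R=\widetilde GC_k\widetilde G$ and $l=\lceil\log(1/h)\rceil$, if $C_k$ has order zero.

For self-adjoint $S$, the commutator $[S,F_s]$ equals $(I-F_s)SF_s$ minus its adjoint. So $\|\Pi[F_s,G]\|_1\le Km$, and $\Pi[F_s,S_k]\Pi$ is small.

For $0<j<J$, let $s_j$ be the least $s$ with $\operatorname{tr}(\Pi F_s)\ge j\operatorname{tr}\Pi/J$. Set $F_{s_0}=0$, $F_{s_J}=I$ and $E_j=F_{s_j}-F_{s_{j-1}}$. The first bound in (14) follows from (19), and the other two from what we have just proved. ∎

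It remains to show that (A3) excludes (14) when $m$ is too small. This is a noncommutative isoperimetric statement, in the spirit of Voiculescu's obstructions to almost invariant projections [20] and of quantum expansion [8]. We use no result from those papers.

Let $\operatorname{Op}(b)=b^w(x,hD)$ be the Weyl quantization on $L^2(\mathbb R^N)$. Let $\Psi$ be the class of families $\operatorname{Op}(b)$ whose symbols, possibly depending on $h$ and other parameters, stay bounded in the Schwartz space. We need three standard facts [16], [21, Chapters 4, 11, 13].

1. Elements of $\Psi$ have operator, Hilbert–Schmidt and trace norms $O(1)$, $O(h^{-N/2})$ and $O(h^{-N})$. Moreover $\|\operatorname{Op}(b)\|\le\sup|b|+o(1)$ and $\operatorname{tr}\operatorname{Op}(b)=(2\pi h)^{-N}\int b$.
2. The product $\operatorname{Op}(b)\operatorname{Op}(b')$ is in $\Psi$. Its symbol has an asymptotic expansion in powers of $h$, with bidifferential terms, starting with $bb'$. The operator $\frac ih[\operatorname{Op}(b),\operatorname{Op}(b')]$ is in $\Psi$, with symbol $\{b,b'\}+O(h)$. One factor may also be a differential operator in $hD$ whose coefficients have bounded derivatives of all orders.
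3. (Egorov's theorem.) Let $p\in C_c^\infty$ be real, with Hamiltonian flow $\Phi_t$. Then $e^{it\operatorname{Op}(p)/h}\operatorname{Op}(b)e^{-it\operatorname{Op}(p)/h}$ is in $\Psi$, uniformly for bounded $t$. Its symbol has an expansion which starts with $b\circ\Phi_t$, and all its terms are supported in $\operatorname{supp}(b\circ\Phi_t)$.

*Proof (of Theorem 2).* All iterated brackets are homogeneous in $\xi$. So we may take the point of (A3) in the set $\mathcal U=\{x\in\mathcal O,\ q_0<1\}$. Choose closed balls $\mathcal K_0\subsetneq\mathcal K_1\subsetneq\mathcal K_2\subset\mathcal U$ centred at this point, such that the $2N$ differentials remain independent on $\mathcal K_0$. We fix the following operators.

* $Q_k=\operatorname{Op}(p_k)$ for $0\le k\le d$. Here $p_k$ is $q_k$ multiplied by a cutoff in $C_c^\infty(\mathcal U;[0,1])$ which equals $1$ near $\mathcal K_2$.
* $\chi=\operatorname{Op}(\chi_0^2)$, where $\chi_0\ne0$ is real, smooth and supported in $\mathcal K_0$.
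* $\Theta=\zeta\operatorname{Op}(\vartheta)$. Here $\vartheta$ is smooth, supported in $\mathcal K_2$ and equal to $1$ near $\mathcal K_1$, while $\zeta\in C_c^\infty(\mathcal O)$ equals $1$ near the projection of $\mathcal K_2$.

Operators on $H$ are extended by zero to $L^2(\mathbb R^N)$.

A *word* is a product $U=e^{it_1Q_{k_1}/h}\cdots e^{it_nQ_{k_n}/h}$, and its *length* is $\sum|t_i|$. Choose $\tau_0>0$ such that compositions of the flows of the $p_k$, of total duration at most $\tau_0$, map $\mathcal K_0$ into $\mathcal K_1$. By Egorov's theorem,

$$\|(I-\Theta)U\chi\|_1=O(h^\infty)\tag{21}$$

uniformly over words of length at most $\tau_0$ with a given sequence $k_1,\dots,k_n$.

The bracket condition enters through the next lemma, whose proof is postponed.

**Lemma 3.** *For every $\tau>0$ there are a ball $\mathcal G\subset\mathbb R^{2N}$ and words $U_g$, $g\in\mathcal G$, of length at most $\tau$ and with a fixed sequence of indices, such that for small $h$*

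$$
\frac1{|\mathcal G|}\int_{\mathcal G}\operatorname{tr}\big(\varrho\,U_g\chi\varrho\chi U_g^*\big)dg\le K_\tau h^N(\operatorname{tr}\varrho)^2
$$

*for every nonnegative trace class operator $\varrho$.*

We shall choose $\tau\le\tau_0$ and then $J$, both independent of $h$. Suppose that, for arbitrarily small $h$, the number $m=m(\gamma)$ satisfies

$$J\ell m\le h^{1-N}.\tag{22}$$

Let $E_j$ be given by Proposition 2. The map $\mathcal E(S)=\sum_jE_jSE_j$ is an orthogonal projection on the space of Hilbert–Schmidt operators. For a word $U$ put

$$\Sigma(U)=\|\mathcal E(U\chi)\|_2^2=\sum_j\operatorname{tr}\big(E_jU\chi E_j\chi U^*\big).$$

This counts the states localized in $\mathcal K_0$ which $U$ leaves in their own piece. We show that $\Sigma$ is large at $I$, changes little along short words, and is small on average. Below, $K$ and $\kappa_0$ do not depend on $\tau$ or $J$.

**Step 1.** *Localization.*

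Put $\Theta_0=(I-h^2A)\Theta$ and $\Theta_k=M_k\Theta$ for $k\geq1$. In operator norm,

$$
\Theta_0=(I+Q_0)\Theta+O(h),\qquad\Theta_k=Q_k\Theta+O(h)\quad(k\geq1),\qquad[Q_k,\Theta]=O(h)\quad(k\geq0).\tag{23}
$$

We have $\|Q_0\|\le2$, while $-h^2A\ge3$ on the orthogonal complement of $\operatorname{Ran}\Pi$ in $H$. Therefore

$$3\|(I-\Pi)\Theta\|\le\|(I-\Pi)h^2A\Theta\|\le2\|(I-\Pi)\Theta\|+Kh.$$

Together with (23), this gives

$$\|(I-\Pi)\Theta\|+\sum_{k=0}^d\|(I-\Pi)\Theta_k\|\le Kh.\tag{24}$$

By (21), for the words considered there,

$$\|(I-\Pi)U\chi\|_1\le Kh^{1-N},\qquad\|(I-\Pi)U\chi\|_2\le Kh^{1-N/2}.\tag{25}$$

**Step 2.** *There is $\kappa_0>0$ with $\Sigma(I)\ge\kappa_0h^{-N}$.*

We have $\chi=\operatorname{Op}(\chi_0)^2+O(h)\ge-Kh$ and $G^N\ge4^{-N}\Pi$. So (13) and (25) give

$$\operatorname{tr}(\chi G^N)\ge4^{-N}\operatorname{tr}\chi-Kh^{1-N}\ge\kappa h^{-N}.$$

Next, $\mathcal E(G^N)-G^N=\sum_j[E_j,G^N]E_j$. Since $\Pi$ commutes with $G$, (14) shows that $\|\Pi(\mathcal E(G^N)-G^N)\|_1\le KJm$. Consequently,

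$$\big|\operatorname{tr}\big(\chi(\mathcal E(G^N)-G^N)\big)\big|\le KJm+\|\chi(I-\Pi)\|_2\|G^N\|_2\le Kh^{1-N}.$$

Hence $\|\mathcal E(\chi)\|_2\|G^N\|_2\ge\operatorname{tr}(\chi\,\mathcal E(G^N))\ge\kappa h^{-N}$, and (13) gives the assertion.

**Step 3.** *The words of Lemma 3 satisfy $|\Sigma(U_g)-\Sigma(I)|\le K\tau h^{-N}+O(h^\infty)$.*

Let $E=E_j$. By (23), for $0\le k\le d$,

$$\Theta^*[E,Q_k]\Theta=\Theta^*E\Theta_k-\Theta_k^*E\Theta+O(h).$$

We have $\Theta=G\Theta_0$, and $G\Theta_k=S_k\Theta_0$ for $k\geq1$. So the difference on the right equals $\Theta_0^*[G,E]\Theta_0$ when $k=0$. When $k\ge1$ it equals

$$\Theta_0^*[G,E]\Theta_k+\Theta_k^*[G,E]\Theta_0+\Theta_0^*[E,S_k]\Theta_0 .$$

By (24), inserting $\Pi$ on both sides of each commutator costs $O(h)$ in norm. Then (14) shows that $\Theta^*[E,Q_k]\Theta$ is small.

Now build the word continuously, one factor at a time, starting from the right. For the current word $U$ put $\varrho_j=U\chi E_j\chi U^*$. Then

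$$\|\varrho_j\|\le K,\qquad\sum_j\|\varrho_j\|_1\le Kh^{-N},\qquad\|\varrho_j-\Theta\varrho_j\Theta^*\|_1=O(h^\infty).$$

While the factor $e^{itQ_k/h}$ is being added,

$$\frac{d\Sigma}{dt}=\frac ih\sum_j\operatorname{tr}\big(\Theta^*[E_j,Q_k]\Theta\,\varrho_j\big)+O(h^\infty).$$

The first term has modulus at most $K(J\ell m/h+h^{-N})$, which is at most $Kh^{-N}$ by (22). Integration in $t$ proves the assertion.

**Step 4.** *Conclusion.*

By (25), $\|U_g\chi-\Pi U_g\chi\Pi\|_2\le Kh^{1-N/2}$. With $\varrho'_j=\Pi E_j\Pi$, this gives

$$\Sigma(U_g)\le2\sum_j\operatorname{tr}\big(\varrho_j'U_g\chi\varrho_j'\chi U_g^*\big)+Kh^{2-N}.$$

By (13) and (14), $\sum_j(\operatorname{tr}\varrho'_j)^2\le Kh^{-N}(h^{-N}/J+m)$. We average over $g$, apply Lemma 3 and compare with Steps 2 and 3. After multiplication by $h^N$ we obtain

$$\kappa_0\le K\tau+K_\tau/J+o(1)\qquad(h\to0).$$

Choose $\tau$ with $K\tau\le\kappa_0/3$, and then $J$ with $K_\tau/J\le\kappa_0/3$. This is a contradiction. Hence (22) fails for all small $h$. As $h=\sqrt{15/\gamma}$, the theorem follows. ∎

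*Proof (of Lemma 3).* Here the constants may depend on $\tau$.

**Step 1.** *Choice of the words.*

By the Jacobi identity, we may take the brackets in (A3), before choosing $\mathcal K_0$, to be nested to the right. If $\Phi^k$ is the flow of $p_k$, then

$$
\{p_{k_1},\{\dots,\{p_{k_n},p_k\}\dots\}\}=\partial_{t_1}\cdots\partial_{t_n}\big|_{t=0}\ p_k\circ\Phi^{k_n}_{t_n}\circ\dots\circ\Phi^{k_1}_{t_1}.
$$

Replace the derivatives by difference quotients of step $\delta$. These converge in $C^1(\mathcal K_0)$, and the number of their terms does not depend on $\delta$. So there is $L$, independent of $\delta$, such that for every small $\delta$ we have:

* operators $\widehat Q_1,\dots,\widehat Q_L$ of the form $UQ_kU^*$, with $U$ a word of length at most $L\delta$, whose leading symbols we call $\hat p_i$;
* real linear forms $\alpha_1,\dots,\alpha_L$ on $\mathbb R^{2N}$ such that $\varphi_g=\sum_i\alpha_i(g)\hat p_i$ has no critical point in $\mathcal K_0$ for any $g\ne0$.

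Put

$$U_g=\prod_{j=1}^Le^{i\alpha_j(g)\widehat Q_j/h},\qquad g\in\mathcal G=\{|g|\le\varepsilon\},\quad\varepsilon\le\tfrac12.$$

This is a word of length at most $2L^2\delta+\sum_j|\alpha_j(g)|$. The length is at most $\tau$ if we fix $\delta$ small and then take $\varepsilon$ small.

**Step 2.** *For small $\varepsilon$ and $h$, and all $g,g'\in\mathcal G$,*

$$\big|\operatorname{tr}(U_{g'}^*U_g\chi^2)\big|\le Kh^{-N}\big(1+|g-g'|/h\big)^{-2N-1}.\tag{26}$$

Write $g=g'+\sigma v$ with $|v|=1$. If $\sigma\le h$, then (26) follows from $\|\chi^2\|_1\le Kh^{-N}$. So let $h\le\sigma\le1$.

Put $U(s)=U_{g'}^*U_{g'+sv}$. By Egorov's theorem, $U'(s)=\frac ihU(s)\Gamma(s)$, where $\Gamma(s)\in\Psi$ is self-adjoint with symbol $\varphi_v+O(\varepsilon+h)$. Let $\Xi_1,\dots,\Xi_{2N}\in\Psi$ have symbols equal near $\mathcal K_0$ to the coordinates $z_j$ of $\mathbb R^{2N}$. We integrate

$$\partial_s\big(U^*\Xi_jU\big)=\tfrac ih\big[U^*\Xi_jU,\Gamma\big]$$

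from $0$ to $\sigma$. For $U=U(\sigma)$ this gives

$$U^*\Xi_jU-\Xi_j=\sigma\operatorname{Op}(\omega_j),\qquad\omega_j=\{z_j,\varphi_v\}+O(\varepsilon+h)\ \text{ on }\mathcal K_0,$$

with $\omega_j$ bounded in the Schwartz space, uniformly in $g,g',h$. Since $\varphi_v$ has no critical point in $\mathcal K_0$, compactness gives $\sum_j|\omega_j|^2\ge\kappa$ there, for small $\varepsilon$ and $h$.

Call a family of symbols *admissible* if it is supported in $\mathcal K_0$ and bounded in $C^\infty$. If $b$ is admissible, so are $b_j=\bar\omega_jb/\sum_i|\omega_i|^2$, and $b=\sum_j\omega_jb_j$. Cyclicity of the trace gives

$$
\sigma\operatorname{tr}\big(U\operatorname{Op}(\omega_j)\operatorname{Op}(b_j)\big)=\operatorname{tr}\big((\Xi_jU-U\Xi_j)\operatorname{Op}(b_j)\big)=\operatorname{tr}\big(U[\operatorname{Op}(b_j),\Xi_j]\big).
$$

Expand the products and the commutators. For any $M$ we obtain an admissible $b'$ with

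$$\operatorname{tr}\big(U\operatorname{Op}(b)\big)=\frac h\sigma\operatorname{tr}\big(U\operatorname{Op}(b')\big)+O(h^M).$$

The symbol of $\chi^2$ is admissible up to an error of arbitrarily high order. We apply the last identity $2N+1$ times, with $M$ large, and bound the final trace by $Kh^{-N}$. This proves (26).

**Step 3.** *Averaging.*

The left side of (26) is the modulus of the Gram kernel of the Hilbert–Schmidt operators $U_g\chi$. Its integral in either variable is at most $Kh^{-N}h^{2N}$. By Schur's test, every Hilbert–Schmidt operator $S$ satisfies

$$\int_{\mathcal G}|\operatorname{tr}(U_g\chi S)|^2dg\le Kh^N\|S\|_2^2 .$$

Taking $S$ of rank one gives $\int_{\mathcal G}|\langle U_g\chi y,y'\rangle|^2dg\le Kh^N$ for all unit vectors $y,y'$. The lemma follows by expanding $\varrho$ in an eigenbasis. ∎

**Remark 3.** Replace the $C_k$ by $\sigma C_k$, with $0<\sigma\le1$, and keep the operators $S_k$ and $Q_k$ unchanged. In the proof, only the integer $l$ in (20) changes, by at most $1+\log(1/\sigma)$. So Theorem 2 holds with $\ell(\gamma)+\log(1/\sigma)$ in the denominator, and with $\kappa,\gamma_0$ independent of $\sigma$.

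A single generic noise is enough for (A3).

**Proposition 3.** *Fix $a$ and $x_0\in\mathcal O$. There is a nonzero polynomial in the derivatives of order at most $2N$ of $c_1$ at $x_0$, whose nonvanishing implies (A3). If $c_1=0$, the same holds with $r_1$ in place of $c_1$.*

*Proof.* After an affine change of variables, $x_0=0$ and $a(0)=I/2$. Put $f_0=q_1$ and $f_{j+1}=\{q_0,f_j\}$. Our polynomial is the Jacobian determinant of $f_0,\dots,f_{2N-1}$ at $x=0$, $\xi=(1,2,\dots,N)$. We must find one noise for which it is nonzero.

Suppose first that $a\equiv I/2$. Take $q_1=\sum_ie^{x_i}\xi_i^{\,\epsilon}$, where $\epsilon\in\{0,1\}$ is the order of the noise. Then $f_j=\sum_ie^{x_i}\xi_i^{\,j+\epsilon}$. A relation $\sum_j\beta_j\,df_j=0$ means that the polynomial $\sum_j\beta_jt^j$ has double zeros at $1,\dots,N$. Its degree is less than $2N$, so it vanishes identically.

For general $a$, take $q_1=\sum_ie^{x_i/\delta}\xi_i^{\,\epsilon}$. The substitution $x=\delta x'$ multiplies each bracket by a nonzero constant and replaces $a$ by $a(\delta\,\cdot)$. The latter tends to $I/2$ locally with all derivatives. So the determinant is nonzero for small $\delta$. ∎

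**Example 1.** Let $N\ge2$ and $\mathcal O=\prod_i(0,L_i)$, where the numbers $L_i^{-2}$ are rationally independent. Consider the following case of the first example of [7]:

$$
dX=\Big(\Delta X+\sum_ju^jb_j\Big)dt+\sigma\sum_ie^{x_i}\partial_iX\,dW,\qquad\sigma^2\sum_ie^{2L_i}<2 .
$$

After cutting off the vector field away from $\overline{\mathcal O}$, assumptions (A1) and (A2) hold.

For $\sigma=0$ the spectrum is simple. One actuator with nonzero Fourier coefficients gives every decay rate, and approximate controllability of the deterministic equation [6, 19].

For $\sigma\ne0$, the computation in Proposition 3 applies at every $x$, so (A3) holds. No finite family of actuators gives approximate controllability, and for large $\gamma$,

$$\kappa\,\gamma^{(N-1)/2}\le m(\gamma)\le K\,\gamma^{(N-1)/2}.$$

**Example 2.** On any bounded open set of the plane, consider

$$dX=\Big(\Delta X+\sum_ju^jb_j\Big)dt+r(x)X\,dW.$$

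Suppose that $r$ and $r'=|\nabla r|^2$ have independent gradients at some point of $\mathcal O$, as happens for $r=x_1x_2$. We have $2r'=\{r,\{r,q_0\}\}$. The four functions

$$r,\qquad r',\qquad\{q_0,r\}=2\xi\cdot\nabla r,\qquad\{q_0,r'\}=2\xi\cdot\nabla r'$$

have independent differentials above that point. So (A3) holds, and finitely many actuators never give approximate controllability. If (A2) also holds, then $\kappa\sqrt\gamma/\log\gamma\le m(\gamma)\le K\sqrt\gamma$ for large $\gamma$.

**Remark 4.** We do not know whether the logarithm is needed for noise of order zero, or whether Theorem 1(i) survives without analyticity. Theorems 2 and 3 say nothing about noises that violate (A3), such as constant $a$ and $c_k$ in dimension $N\geq 2$.

## References

1. Azmi, B., von der Heydt, J., Rodrigues, S. (2026), *Finite-dimensional feedback stabilization of nonautonomous stochastic parabolic equations*, arXiv:2607.14911.
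2. Badra, M., Takahashi, T. (2014), *On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems*, ESAIM Control Optim. Calc. Var. 20, pp. 924–956.
3. Barbu, V., Răşcanu, A., Tessitore, G. (2003), *Carleman estimates and controllability of linear stochastic heat equations*, Appl. Math. Optim. 47, pp. 97–120.
4. Buckdahn, R., Quincampoix, M., Tessitore, G. (2006), *A characterization of approximately controllable linear stochastic differential equations*, in Stochastic Partial Differential Equations and Applications, Lect. Notes Pure Appl. Math. 245, Chapman & Hall.
5. Du, K., Meng, Q. (2010), *A revisit to $W_2^n$-theory of super-parabolic backward stochastic partial differential equations in $\mathbb R^d$*, Stochastic Process. Appl. 120, pp. 1996–2015.
6. Fattorini, H. O. (1966), *Some remarks on complete controllability*, SIAM J. Control 4, pp. 686–694.
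7. Goreac, D. (2008), *Approximate controllability for linear stochastic differential equations in infinite dimensions*, arXiv:0804.3893.
8. Hastings, M. B. (2007), *Random unitaries give quantum expanders*, Phys. Rev. A 76, 032315.
9. Hernández-Santamaría, V., Le Balc'h, K., Peralta, L. (2026), *Stability for the stochastic heat equation with multiplicative noise via finite-dimensional feedback*, arXiv:2604.08683.
10. Hernández-Santamaría, V., Peralta, L. (2026), *Controllability of the stochastic heat equation with spatially dependent or nonlinear noise*, arXiv:2612.04791.
11. Hörmander, L. (1967), *Hypoelliptic second order differential equations*, Acta Math. 119, pp. 147–171.
12. Huang, F., Liu, Z. (2026), *A counterexample to single-control null controllability of stochastic heat equations*, arXiv:2611.34337.
13. Koosis, P. (1988), *The Logarithmic Integral I*, Cambridge University Press.
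14. Krylov, N. V., Rozovskii, B. L. (1981), *Stochastic evolution equations*, J. Soviet Math. 16, pp. 1233–1277.
15. Lü, Q., Wang, Y. (2026), *Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient*, arXiv:2609.28937.
16. Robert, D. (1987), *Autour de l'approximation semi-classique*, Progress in Mathematics 68, Birkhäuser.
17. Tang, S., Zhang, X. (2009), *Null controllability for forward and backward stochastic parabolic equations*, SIAM J. Control Optim. 48, pp. 2191–2216.
18. Tataru, D. (1995), *Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem*, Comm. Partial Differential Equations 20, pp. 855–884.
19. Triggiani, R. (1975), *On the stabilizability problem in Banach space*, J. Math. Anal. Appl. 52, pp. 383–403.
20. Voiculescu, D. (1979), *Some results on norm-ideal perturbations of Hilbert space operators*, J. Operator Theory 2, pp. 3–37.
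21. Zworski, M. (2012), *Semiclassical Analysis*, Graduate Studies in Mathematics 138, American Mathematical Society.
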